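# Sharp Decay Rates for Solution Existence in Infinite Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study infinite horizon quadratic programs with bounded data, positive semi-definite costs, lower-staircase equality constraints and square-summable variables. Schochetman, Smith and Tsui proved that an optimal solution exists if two quantities stay bounded away from zero: the positive cost eigenvalues, and the minimum moduli of the finite horizon constraint matrices restricted to the kernel of the cost. We determine how fast these quantities may tend to zero when the right-hand side decays. Suppose that, at horizon $k$, the unrestricted moduli, the restricted moduli and the positive cost eigenvalues are at least of orders $k^{-p}$, $k^{-q}$ and $k^{-2r}$. This guarantees an optimal solution for every finitely supported feasible right-hand side if and only if $q=r=0$ or $p+q+r<1$. We then find the best constant at the critical rate for a production planning problem with unit production costs, positive inventory cost eigenvalues at least $\sigma$, and demands satisfying $\sum j^2|d_j|^2<\infty$. A solution exists if the lower limit of $k$ times the restricted modulus exceeds the first positive critical point of $\sqrt t\,J_\nu(t)$, where $J_\nu$ is the Bessel function of order $\nu=\sqrt{1+3/\sigma}$. With two or more products, existence can fail at equality. With one product, the constant becomes $\pi/2$, and the condition is also necessary for existence with all such demands and all initial inventories.

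## 1 INTRODUCTION

The subject of this paper is the infinite horizon quadratic program

$$\min \sum_{j=1}^\infty \langle x_j,Q_jx_j\rangle$$

subject to

$$A_{i,i-1}x_{i-1}+A_{ii}x_i=b_i,\quad i=1,2,\dots,\qquad x\in H. \tag{$\mathcal S$}$$

Here $H$ and $M$ are Hilbert sums of Euclidean spaces, $b\in M$, $A_{10}=0$, and each $Q_j$ is symmetric and positive semi-definite. The matrices are uniformly bounded, so they define bounded operators $Q:H\to H$ and $A:H\to M$. The dimensions of the stages need not be bounded. We call $b$ *feasible* if it lies in the range of $A$.

The *minimum modulus* $\alpha(T)$ of a matrix $T$ is its smallest positive singular value. The minimum of an empty set is taken to be $\infty$. Let

- $A_k$ be the matrix of the first $k$ constraints in the first $k$ stages;
- $C_k$ be the restriction of $A_k$ to $\ker Q_1\oplus\dots\oplus\ker Q_k$;
- $\sigma_k$ be the smallest positive eigenvalue of $Q_1,\dots,Q_k$.

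Schochetman, Smith and Tsui (1997, Theorem 3.2) proved that $(\mathcal S)$ has an optimal solution for every feasible $b$ if

$$\inf_k\alpha(C_k)>0\qquad\text{and}\qquad\inf_k\sigma_k>0. \tag{1.1}$$

In a regulator problem, however, $b$ records only the initial state, and so has finite support. For such problems (1.1) may be far more than is needed. Our aim is to find out exactly how far it can be relaxed.

Later work on existence has largely concerned all right-hand sides at once. Schochetman, Smith and Tsui (2001) gave conditions in terms of the kernels of $Q$ and $A$. Corach, Maestripieri and Stojanoff (2002) characterized solvability for all feasible $b$. When $Q$ has closed range, their condition says that $\ker Q+\ker A$ is closed. These results do not decide existence for decaying $b$ once that condition fails. In control theory, Shin and Zavala (2021) obtained exponential decay of sensitivity from controllability and observability constants that are uniform in time. Han and Zuazua (2021) obtained slow decay under weaker assumptions for time-invariant hyperbolic systems. We know of no earlier existence threshold in terms of the rates at which the quantities in (1.1) tend to zero.

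Several of our tools are borrowed. The estimation of commutators with slowly varying cut-offs goes back to Combes and Thomas (1973) and Agmon (1982). Averaging over translated windows is used to compare finite and infinite banded matrices by Chandler-Wilde, Chonchaiya and Lindner (2024); we average over dilated windows instead. The borderline sequence $j^{-1/2}$ in our examples is familiar from zero-energy bound states of Schrödinger operators. See Hundertmark, Jex and Lange (2023), and Jex and Štampach (2023) for the discrete case. Those criteria use pointwise bounds on a scalar potential. Here the costs are matrices which may be singular in every period, and only the moduli and eigenvalue bounds are known.

In section 2, we prove existence for sufficiently decaying feasible $b$ when the product of monotone lower bounds for $\alpha(A_k)$, $\alpha(C_k)$ and $\sqrt{\sigma_k}$ is at least a constant times $1/k$. In section 3, we construct examples which show that the resulting range of polynomial rates cannot be enlarged. In section 4, we find the best constant for production planning with unit production costs. This also corrects the control application in the 1997 paper. The Hardy inequality behind the constant is proved in the Appendix.

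## 2 SOLUTION EXISTENCE WITH DECAYING MODULI

Rescaling the objective and the constraints does not affect existence, so in this section we assume $\|A\|\le1$ and $\|Q\|\le1$. Fix non-increasing sequences $(a_k)$, $(c_k)$, $(s_k)$ in $(0,1]$ such that

$$\alpha(A_k)\ge a_k,\qquad \alpha(C_k)\ge c_k,\qquad \sigma_k\ge s_k^2. \tag{2.1}$$

Let $S=Q^{1/2}$, with diagonal blocks $S_j$. Let $P_k$ denote projection onto the first $k$ stages of $H$ or $M$, and write $H_k=P_kH$ and $M_k=P_kM$. The staircase structure gives

$$P_kA=A_kP_k,\qquad A^*\lambda=A_k^*\lambda\quad(\lambda\in M_k).$$

A point $x$ is optimal if $Ax=b$ and $Qx\perp\ker A$. We will construct one by correcting the errors in these two conditions over longer and longer horizons. The first lemma supplies the correction.

**LEMMA 2.1.** Let $v$ be in the range of $A_m$, let $e\in H_m$, and put $\rho=\|v\|/a_m+\|e\|$. There exist $x\in H_m$ and $\lambda\in M_m$ such that, with $g=Sx-e$,

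$$A_mx=v,\qquad Sg=A_m^*\lambda,\qquad \|\lambda\|\le\frac{\rho}{a_m},\qquad \|x\|\le\frac{3\rho}{c_ms_m}.$$

PROOF. Choose $x'$ with $A_mx'=v$ and $\|x'\|\le\|v\|/a_m$, so that $\|e-Sx'\|\le\rho$. Choose $h\in\ker A_m$ such that $Sh$ is the orthogonal projection of $e-Sx'$ onto $S(\ker A_m)$. Then $Sh$ and $g=S(x'+h)-e$ have norm at most $\rho$, and $Sg\perp\ker A_m$. Hence $Sg=A_m^*\lambda$ for some $\lambda$ with $\|\lambda\|\le\rho/a_m$.

Write $h=\eta+\xi$, with $\eta\in\ker Q$ and $\xi\perp\ker Q$. Then $\|\xi\|\le\|Sh\|/s_m\le\rho/s_m$ and $C_m\eta=-A_m\xi$. Replace $\eta$ by the solution of this equation of least norm. This changes neither $A_mh$ nor $Sh$, and gives $\|\eta\|\le\|\xi\|/c_m$. Take $x=x'+h$. ∎

The next lemma bounds the cost that the correction incurs late in the horizon.

**LEMMA 2.2.** In Lemma 2.1, suppose that $m=4k$ and $e\in H_k$. Then

$$\sum_{j>2k}\|S_jx_j\|^2\le\|\lambda\|\Big(\|v-P_kv\|+\frac{\|x\|}{k}\Big).$$

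PROOF. Let $k<l\le2k$ and $x'=x-P_lx$. Since $g_j=S_jx_j$ for $j>k$,

$$\sum_{j>l}\|S_jx_j\|^2=\langle Sg,x'\rangle=\langle\lambda,A_mx'\rangle=\sum_{i>l}\langle\lambda_i,v_i\rangle-\langle\lambda_{l+1},A_{l+1,l}x_l\rangle .$$

The right side is at most $\|\lambda\|\,\|v-P_kv\|+\|\lambda_{l+1}\|\,\|x_l\|$. Average over the $k$ values of $l$ and apply the Cauchy–Schwarz inequality. ∎

We can now prove the general existence theorem.

**THEOREM 2.3.** Suppose that $\|A\|\le1$, $\|Q\|\le1$, and that the sequences in (2.1) satisfy

$$k\,a_kc_ks_k\ge600\quad\text{for all sufficiently large }k. \tag{2.2}$$

Then $(\mathcal S)$ has an optimal solution for every feasible $b$ with $\sum_k\|b-P_kb\|<\infty$.

PROOF. Let (2.2) hold for $k\ge k_0$. Put $k_n=4^nk_0$ and $\beta_n=\|b-P_{k_n}b\|$. Since $\|b-P_kb\|$ is non-increasing and summable, $\sum k_n\beta_n<\infty$.

Starting from $x^0=g^0=0$, we construct

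$$x^n\in H_{k_n-1},\qquad g^n\in H_{k_n},\qquad\text{with } Sg^n\perp\ker A .$$

Given these, write $k=k_n$ and $m=4k$, and define

$$v^n=P_mb-Ax^n,\qquad e^n=g^n-Sx^n,\qquad \rho_n=\frac{\|v^n\|}{a_m}+\|e^n\|.$$

We have $Ax^n\in M_k$. Thus $v^n=P_m(b-Ax^n)$ is in the range of $A_m$, and $v^n_i=b_i$ for $k<i\le m$. Apply Lemma 2.1 to $v^n$ and $e^n$, obtaining $x$, $g$ and $\lambda$.

Let $\chi_j$ equal $1$ for $j\le2k$, decrease linearly to $0$ at $j=m$, and vanish thereafter. Set

$$x^{n+1}=x^n+\chi x,\qquad g^{n+1}=g^n+g,$$

where $(\chi x)_j=\chi_jx_j$. The supports are as required, and $Sg=A^*\lambda$ is orthogonal to $\ker A$.

We estimate the two new errors. First, $e^{n+1}=(1-\chi)Sx$. By Lemma 2.2 and (2.2),

$$\|e^{n+1}\|^2\le\frac{\rho_n\beta_n}{a_m}+\frac{12\rho_n^2}{m\,a_mc_ms_m}\le\frac{\rho_n\beta_n}{a_m}+\frac{\rho_n^2}{50}.$$

Using $\sqrt{XY}\le X/20+5Y$ and $1/\sqrt{50}<3/20$, we get

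$$\|e^{n+1}\|\le\frac{\rho_n}{5}+\frac{5\beta_n}{a_m}. \tag{2.3}$$

Second,

$$(A\chi x)_i=\chi_iv^n_i+(\chi_{i-1}-\chi_i)A_{i,i-1}x_{i-1}.$$

So $v^{n+1}$ differs from $(P_{4m}-P_m)b+(1-\chi)v^n$ by a vector of norm at most $\|x\|/(2k)$. The latter expression has norm at most $\beta_n$. By monotonicity and (2.2) at $4m=16k$,

$$\frac{\|v^{n+1}\|}{a_{4m}}\le\frac{\beta_n}{a_{4m}}+\frac{3\rho_n}{2k\,a_{4m}c_{4m}s_{4m}}\le\frac{\beta_n}{a_{4m}}+\frac{\rho_n}{25}. \tag{2.4}$$

Adding (2.3) and (2.4) gives $\rho_{n+1}\le\frac6{25}\rho_n+6\beta_n/a_{4m}$. The numbers $\tau_n=k_{n+1}a_{k_{n+1}}\rho_n$ therefore satisfy

$$\tau_{n+1}\le\tfrac{24}{25}\tau_n+96k_n\beta_n,$$

and so $\sum\tau_n<\infty$. By Lemma 2.1 and (2.2),

$$\|x^{n+1}-x^n\|\le\frac{\tau_n}{200},\qquad \rho_n\le\frac{\tau_n}{600}.$$

Hence $x^n$ converges to some $x^*\in H$, while $v^n\to0$ and $e^n\to0$. It follows that $Ax^*=b$ and that $Qx^*=\lim Sg^n$ is orthogonal to $\ker A$. Thus $x^*$ is optimal. ∎

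**REMARKS.** The condition on $b$ holds if $\|b_k\|=O(k^{-3/2-\epsilon})$ for some $\epsilon>0$. The constant 600 has not been optimized. Theorem 2.3 does not contain the theorem based on (1.1), which allows every feasible $b$ and asks nothing of $\alpha(A_k)$. The next section shows that a condition on $\alpha(A_k)$ is unavoidable as soon as either quantity in (1.1) is allowed to decay like a power of $k$.

## 3 AN APPLICATION TO POLYNOMIAL RATES

Let $p,q,r\ge0$. We say that $(\mathcal S)$ has *order* $(p,q,r)$ if, for some $c>0$ and all $k$,

$$\alpha(A_k)\ge ck^{-p},\qquad \alpha(C_k)\ge ck^{-q},\qquad \sigma_k\ge ck^{-2r}.$$

**LEMMA 3.1.** Suppose that $p+q+r=1$ and $q+r>0$. There is a feasible problem of order $(p,q,r)$ with no optimal solution. It has three variables and two constraints per period, and $b_i=0$ for $i>1$.

PROOF. Put $\tau=q+r\in(0,1]$ and $\delta_j=j^{-\tau}-(j+1)^{-\tau}$. Define positive numbers $f_j$, $\gamma_j$, $\omega_j$ by

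$$f_j=\Big(\frac{j+1}{j}\Big)^{\tau-1/2},\qquad \gamma_j^2=(j+1)^{3\tau-1}\delta_j,\qquad \omega_j=(j+1)^{1-\tau}\delta_{j+1}.$$

Then $f_j\asymp1$, $\gamma_j\asymp j^{-p}$ and $\omega_jj^{2q}\asymp j^{-2r}$, where $\asymp$ means that the ratio lies between two positive constants. With $y_0=1$ and $x_j=(y_j,u_j,w_j)$, consider the problem

$$\min\sum_j\big(u_j^2+\omega_jj^{2q}w_j^2\big)$$

subject to

$$y_j=f_jy_{j-1}+\gamma_ju_j,\qquad w_j=j^{-q}y_j,\qquad j=1,2,\dots.$$

The data are bounded. A feasible point is obtained by taking $u_1=-f_1/\gamma_1$ and all other variables zero.

Every right-hand side for $A_k$ can be reached using only the variables $u_j$ and $w_j$. Hence $\alpha(A_k)\ge\min(1,\gamma_1,\dots,\gamma_k)$. The kernel of the cost consists of the $y$-coordinates, and the second group of constraints gives $\alpha(C_k)\ge k^{-q}$. The problem therefore has order $(p,q,r)$.

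Suppose it has an optimal solution, and put $\lambda_j=-u_j/\gamma_j$. Vary a single $y_j$, adjusting $u_j$, $u_{j+1}$ and $w_j$ to retain feasibility. The constraints and the first order conditions give

$$y_j=f_jy_{j-1}-\gamma_j^2\lambda_j,\qquad f_{j+1}\lambda_{j+1}=\lambda_j-\omega_jy_j,\qquad j\ge1. \tag{3.1}$$

Direct substitution shows that

$$\bar y_j=(j+1)^{-1/2},\qquad\bar\lambda_j=(j+1)^{1/2-2\tau}$$

also solve (3.1). Hence so does $(h,\mu)=(y-\bar y,\lambda-\bar\lambda)$, with $h_0=0$.

If $\mu_1=0$, then $h=0$. If $\mu_1\ne0$, induction in (3.1) shows that every $\mu_j$ has the sign of $\mu_1$, that every $h_j$ with $j\ge1$ has the opposite sign, and that $|h_j|\ge f_j|h_{j-1}|$. Then

$$|h_j|\ge|h_1|\Big(\frac{j+1}{2}\Big)^{\tau-1/2},$$

so $|h_j|/\bar y_j\to\infty$. In both cases $|y_j|\ge\bar y_j$ for all large $j$, which contradicts $y\in\ell^2$. ∎

**THEOREM 3.2.** The following are equivalent for $p,q,r\ge0$.

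(i) Every problem $(\mathcal S)$ of order $(p,q,r)$ with finitely supported feasible $b$ has an optimal solution.

(ii) Either $q=r=0$, or $p+q+r<1$.

PROOF. If $q=r=0$, then (1.1) holds, and (i) follows from Theorem 3.2 of Schochetman, Smith and Tsui (1997). If $p+q+r<1$, rescale and apply Theorem 2.3 with $a_k$, $c_k$, $s_k$ small multiples of $k^{-p}$, $k^{-q}$, $k^{-r}$.

If (ii) fails, choose non-negative $p'\le p$, $q'\le q$ and $r'\le r$ with

$$q'+r'=\min(1,q+r),\qquad p'=1-q'-r'.$$

Lemma 3.1 gives a counterexample of order $(p',q',r')$, which is also of order $(p,q,r)$. ∎

## 4 AN APPLICATION TO PRODUCTION PLANNING

We turn to the constant at the critical rate. For $n$ products, let $y_j,u_j,d_j\in\mathbf R^n$ be the inventory, production and demand in period $j$, with $y_0$ given and $d\in\ell^2$. Consider

$$\min\sum_{j=1}^\infty\big[\langle y_j,R_jy_j\rangle+|u_j|^2\big]$$

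subject to

$$y_j=y_{j-1}+u_j-d_j,\quad j=1,2,\dots,\qquad y,u\in\ell^2. \tag{$\mathcal R$}$$

The $R_j$ are uniformly bounded, symmetric and positive semi-definite, and all their positive eigenvalues are at least $\sigma>0$. The problem is always feasible.

Write $N_j=\ker R_j$ and $(Dy)_j=y_j-y_{j-1}$. The restricted moduli $\alpha_k=\alpha(C_k)$ are given by

$$\alpha_k^2=\min\Big\{\sum_{j=1}^k|(Dz)_j|^2:\ z_0=0,\ z_j\in N_j,\ \sum_{j=1}^k|z_j|^2=1\Big\}. \tag{4.1}$$

For $n=1$, section 4 of Schochetman, Smith and Tsui (1997) asserts that $\inf\alpha_k>0$, and hence that a solution exists, whichever of the $R_j$ vanish. This is not correct. Take all $R_j=0$, $d=0$ and $y_0=1$. Running the inventory down linearly over $m$ periods costs $1/m$, but cost zero forces $y_j=1$ for all $j$, which is not square-summable. Here $\alpha_k=2\sin(\pi/(4k+2))$. The error lies in the diagonal entries of $C_kC_k^*$ computed there.

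Since $\alpha(A_k)\ge1$ for $(\mathcal R)$, Theorem 2.3 applies when $\liminf k\alpha_k$ is large enough. To describe the exact threshold, put

$$\kappa=\frac{\sigma}{\sigma+4},\qquad \nu=\sqrt{1+\frac3\sigma},$$

and let $\theta(\sigma)$ be the first positive zero of the derivative of $\sqrt t\,J_\nu(t)$. For example, $\theta(1)\approx3.31$, and $\theta(\sigma)$ tends to approximately $2.17$ as $\sigma\to\infty$. Note that

$$\kappa\nu^2+\frac{1-\kappa}{4}=1,\qquad \nu^2-\frac14=\frac{3}{4\kappa}. \tag{4.2}$$

We write $jy$ and $y/j$ for the sequences $(jy_j)$ and $(y_j/j)$, and $R$ for the direct sum of the $R_j$. We will use Hardy's inequality (Hardy, Littlewood and Pólya, 1952, Theorem 326):

$$\|X/j\|\le2\|DX\|\qquad\text{whenever }X_0=0.$$

In proving existence, we may replace $d_1$ by $d_1-y_0$ and assume $y_0=0$. Problem $(\mathcal R)$ is then the minimization over $\ell^2$ of

$$W(y)=\|Dy+d\|^2+\langle y,Ry\rangle .$$

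Let $y^m$ minimize $W$ among the sequences that vanish after period $m$.

**LEMMA 4.1.** The sequence $y=y^m$ satisfies

$$\|Dy\|\le2\|d\|,\qquad\langle y,Ry\rangle\le\|d\|^2,\qquad|y_j|\le2\sqrt j\,\|d\|, \tag{4.3}$$

and

$$\langle Dy+d,Dh\rangle+\langle Ry,h\rangle=0 \tag{4.4}$$

for every $h$ with $h_0=0$ that vanishes after period $m$. If $(y^m)$ has a subsequence bounded in $\ell^2$, then $(\mathcal R)$ has an optimal solution.

PROOF. The bounds follow from $W(y)\le W(0)$, and (4.4) is the first order condition. Since $W$ is continuous and finitely supported sequences are dense, $W(y^m)\to\inf W$. Since $W$ is also convex, every weak cluster point of $(y^m)$ is optimal. ∎

The moduli $\alpha_k$ concern only sequences lying in the kernels $N_j$. The next lemma compares a general sequence with its projection onto these kernels.

**LEMMA 4.2.** Let $Y$ be finitely supported, with $Y_0=0$. Write $Y_j=z_j+w_j$, where $z_j\in N_j$ and $w_j\perp N_j$. Then

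$$\|DY\|^2+\langle Y,RY\rangle\ge\kappa\|Dz\|^2+\frac{1-\kappa}{4}\|Y/j\|^2 .$$

PROOF. We have $\langle Y,RY\rangle\ge\sigma\|w\|^2\ge\frac\sigma4\|Dw\|^2$. For any vectors $a$ and $b$,

$$|a|^2+\tfrac\sigma4|b|^2=\kappa|a-b|^2+(1-\kappa)\big|a+\tfrac\sigma4b\big|^2 .$$

Take $a=(DY)_j$ and $b=(Dw)_j$, and sum over $j$. The left side of the claimed inequality is then at least

$$\kappa\|Dz\|^2+(1-\kappa)\|DX\|^2,\qquad\text{where } X=z+(1+\tfrac\sigma4)w .$$

Apply Hardy's inequality to $X$, and note that $|X_j|\ge|Y_j|$. ∎

**THEOREM 4.3.** Suppose that $\liminf_k k\alpha_k>\theta(\sigma)$. Then $(\mathcal R)$ has an optimal solution for every $y_0$ and every demand with $\sum j^2|d_j|^2<\infty$.

PROOF. Let $y=y^m$ and $Y=jy$, and decompose $Y=z+w$ as in Lemma 4.2. Put

$$E=\|DY\|^2+\langle Y,RY\rangle.$$

Below, $C$ denotes constants independent of $m$.

By (4.3), $\|w/j\|^2\le\|d\|^2/\sigma$, so $\|z/j\|^2\ge\|y\|^2-C$. Also by (4.3), each fixed $z_j$ is bounded independently of $m$. Theorem A.2 of the Appendix therefore gives a number $\Lambda>\nu^2$, independent of $m$, such that

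$$\|Dz\|^2\ge\Lambda\|y\|^2-C.$$

By Lemma 4.2 and (4.2),

$$E\ge(1+\epsilon)\|y\|^2-C,\qquad\text{where }\epsilon=\kappa(\Lambda-\nu^2)>0. \tag{4.5}$$

Now take $h_j=j^2y_j$ in (4.4). We have

$$\langle(Dy)_j,(Dh)_j\rangle=|(DY)_j|^2-\langle y_j,y_{j-1}\rangle,\qquad (Dh)_j=j(DY)_j+(j-1)y_{j-1}.$$

Consequently,

$$E=\sum_j\langle y_j,y_{j-1}\rangle-\langle d,Dh\rangle\le\|y\|^2+\|jd\|\big(\sqrt E+\|y\|\big).$$

Combining this with (4.5) gives

$$E\le\frac{E}{1+\epsilon}+C(1+\sqrt E).$$

Thus $E$, and hence $\|y\|$, is bounded independently of $m$. Lemma 4.1 completes the proof. ∎

The constant cannot be lowered, and the strict inequality cannot be weakened.

**THEOREM 4.4.** For every $\sigma>0$ and $n\ge2$, there is a problem $(\mathcal R)$ with $d=0$ and

$$\liminf_k k\alpha_k=\theta(\sigma)$$

which has no optimal solution.

PROOF. It suffices to treat $n=2$, since any further products may be given the inventory cost $\sigma I$. We first choose a trajectory that just fails to be square-summable, and then choose costs for which it satisfies the optimality equations.

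*The costs.* Let $\beta=\sqrt{3\kappa}/4$, let $j_0$ be a large integer, and write $t=j+j_0$. Define

$$\bar y_j=\big(t^{-1/2},\ (-1)^j\beta(t-1)^{-3/2}\big),\qquad j\ge0,$$

and $v_j=\bar y_{j+1}-2\bar y_j+\bar y_{j-1}$ for $j\ge1$. By Taylor's theorem,

$$v_j=\Big(\tfrac34t^{-5/2}\big(1+O(t^{-2})\big),\ -4(-1)^j\beta(t-1)^{-3/2}\big(1+O(t^{-2})\big)\Big). \tag{4.6}$$

Hence

$$t^3\langle v_j,\bar y_j\rangle=\tfrac34\Big(1-\kappa-\frac{3\kappa}{t}\Big)+O(t^{-2}),\qquad t^3|v_j|^2=3\kappa\Big(1+\frac3t\Big)+O(t^{-2}).$$

Put $R_j=v_jv_j^{T}/\langle v_j,\bar y_j\rangle$. Since $4\kappa/(1-\kappa)=\sigma$, its non-zero eigenvalue is

$$\frac{|v_j|^2}{\langle v_j,\bar y_j\rangle}=\sigma\Big(1+\frac{3}{(1-\kappa)t}\Big)+O(t^{-2}).$$

For $j_0$ large, this lies in $[\sigma,2\sigma]$ for all $j\ge1$. The costs are therefore admissible, and $R_j\bar y_j=v_j$.

*Non-existence.* Take $y_0=\bar y_0$. An optimal $y$ would satisfy

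$$y_{j+1}-2y_j+y_{j-1}=R_jy_j,\qquad j\ge1, \tag{4.7}$$

as $\bar y$ does. The difference $h=y-\bar y$ would then satisfy

$$|h_{j+1}|^2-2|h_j|^2+|h_{j-1}|^2\ge2\langle h_j,R_jh_j\rangle\ge0.$$

So $|h_j|^2$ is a non-negative convex sequence that vanishes at $j=0$ and tends to zero. It follows that $y=\bar y$, which is not in $\ell^2$. There is thus no optimal solution. In particular, Theorem 4.3 gives $\liminf k\alpha_k\le\theta$, where $\theta=\theta(\sigma)$.

*The moduli.* By (4.6), $N_j$ is spanned by

$$e_j=(\cos\phi_j,\ (-1)^j\sin\phi_j),\qquad\text{where } j\phi_j\to\frac{3}{16\beta}.$$

For $j_0$ large, $0<\phi_j<\pi/4$ for all $j$, so that $\langle e_j,e_{j-1}\rangle>0$. Put $U_j=|e_j-e_{j-1}|^2$ for $j\ge2$. By (4.2),

$$j^2U_j\to\frac{9}{64\beta^2}=\frac3{4\kappa}=\nu^2-\frac14 .$$

Let $z_j=g_je_j$ attain the minimum in (4.1), rescaled so that $\sum_{j\le k}g_j^2=k$. We may take $g_j\ge0$, since passing to absolute values does not increase the objective. Let $G_k$ be the piecewise linear function on $[0,1]$ with $G_k(0)=0$ and $G_k(j/k)=g_j$. Then

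$$k^2\alpha_k^2=\int_0^1(G_k')^2\,dt+\frac1k\sum_{j=2}^kk^2U_j\,g_jg_{j-1}.$$

Pass to a subsequence along which $k\alpha_k$ tends to its lower limit. The $G_k$ are then bounded in $H^1(0,1)$. A further subsequence converges weakly and uniformly to some $G$, with $G(0)=0$ and $\int_0^1G^2=1$. Discard the non-negative terms with $j\le\epsilon k$, pass to the limit, and let $\epsilon\to0$. This gives

$$\liminf_k k^2\alpha_k^2\ge\int_0^1\Big[(G')^2+\frac{\nu^2-1/4}{t^2}\,G^2\Big]dt. \tag{4.8}$$

The function $\Psi(t)=\sqrt t\,J_\nu(\theta t)$ is positive on $(0,1]$ and satisfies

$$\Psi'(1)=0,\qquad \frac{\Psi''}{\Psi}=\frac{\nu^2-1/4}{t^2}-\theta^2 .$$

Integration by parts yields

$$0\le\int_\epsilon^1\Big(G'-\frac{\Psi'}{\Psi}G\Big)^2dt=\int_\epsilon^1\Big[(G')^2+\frac{\Psi''}{\Psi}G^2\Big]dt+\frac{\Psi'(\epsilon)}{\Psi(\epsilon)}G(\epsilon)^2 .$$

The last term tends to zero with $\epsilon$, because $\Psi'(\epsilon)/\Psi(\epsilon)=O(1/\epsilon)$ and $G(\epsilon)^2\le\epsilon\int_0^\epsilon(G')^2$. So the right side of (4.8) is at least $\theta^2$. ∎

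This example relies on kernels that change direction from period to period. With one product that is impossible, and we obtain a necessary and sufficient condition.

**THEOREM 4.5.** Let $n=1$, and let $t_1<t_2<\cdots$ be the periods in which $R_j>0$. The following are equivalent.

(i) Problem $(\mathcal R)$ has an optimal solution for every $y_0$ and every demand with $\sum j^2d_j^2<\infty$.

(ii) There are infinitely many $t_i$, and $\sup_i t_{i+1}/t_i<\infty$.

(iii) $\liminf_k k\alpha_k>\pi/2$.

PROOF. *(ii) is equivalent to (iii).* The minimization (4.1) splits over the maximal runs of periods in $\{1,\dots,k\}$ with $R_j=0$. By the standard eigenvalue formulas for second difference matrices, a run of length $L$ has modulus $2\sin(\pi/(4L+2))$ if it ends at $k$. Otherwise it has the larger modulus $2\sin(\pi/(2L+2))$.

If $t_{i+1}\le\Gamma t_i$ for all $i$, then every run has length at most $(1-1/\Gamma)k$ once $k$ is large. This gives (iii). If (ii) fails, there are arbitrarily large $k$ for which the run ending at $k$ has length $(1-o(1))k$. Then (iii) fails.

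*(ii) implies (i).* Let $t_{i+1}\le\Gamma t_i$ for all $i$. Take $y=y^m$, where $m$ is one of the $t_i$, and put $h=jy$ in (4.4). Summation by parts gives

$$\langle Dy,Dh\rangle=\sum_j\big(j-\tfrac12\big)(Dy)_j^2\ge0.$$

Also $(Dh)_j=j(Dy)_j+y_{j-1}$. By Hardy's inequality and (4.3),

$$\sigma\sum_it_i\,y_{t_i}^2\le|\langle d,Dh\rangle|\le3\|jd\|\,\|Dy\|\le6\|jd\|\,\|d\|. \tag{4.9}$$

Consider a gap $I=\{t_i+1,\dots,t_{i+1}\}$ with $t_{i+1}\le m$. Its length $L$ is at most $\Gamma t_i$. By (4.4), $Dy+d$ is constant on $I$. So $y$ is the linear interpolant of $y_{t_i}$ and $y_{t_{i+1}}$, plus a sequence that vanishes at both ends. The differences of that sequence are $\bar d-d_j$, where $\bar d$ is the mean of $d$ on $I$. Hence

$$\sum_{j\in I}y_j^2\le2L\big(y_{t_i}^2+y_{t_{i+1}}^2\big)+2L^2\sum_{j\in I}d_j^2\le2\Gamma\big(t_iy_{t_i}^2+t_{i+1}y_{t_{i+1}}^2\big)+2\Gamma^2\sum_{j\in I}j^2d_j^2 .$$

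Sum over the gaps, using (4.9), and use (4.3) for $j\le t_1$. This bounds $\|y\|$ independently of $m$, and Lemma 4.1 applies.

*(i) implies (ii).* Suppose first that there are only finitely many $t_i$. Take $y_0=1$ and $d=0$. By (4.7), an optimal $y$ is eventually affine, and hence eventually zero. Running (4.7) backward gives $y_0=0$, a contradiction.

Now take $y_0=0$. The optimal $y$ is the unique solution in $\ell^2$ of $D^*(Dy+d)+Ry=0$. By (i) and the closed graph theorem, there is a constant $C$ with $\|y\|\le C\|jd\|$ for all $d$.

Suppose that, with $t=t_i$ and $L=t_{i+1}-t_i$, the ratio $L/t$ can be made arbitrarily large. Let $d_j=t^{-3/2}$ for $t<j\le2t$, and $d_j=0$ otherwise. Then $\|jd\|\le2$, and the total demand is $t^{-1/2}$.

Producing this total evenly over the gap incurs no inventory cost, and has production cost $1/(tL)$. The optimal plan costs no more, and its production is a constant $\bar u$ on the gap. Thus

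$$|y_t|\le(\sigma tL)^{-1/2},\qquad|\bar u|\le t^{-1/2}/L.$$

If $L\ge16/\sigma$ and $2t\le j\le t+L/2$, then

$$y_j=y_t+(j-t)\bar u-t^{-1/2}\le-\tfrac14t^{-1/2}.$$

Therefore $\|y\|^2\ge(L/2-t)/(16t)$. This is unbounded, which contradicts $\|y\|\le2C$. ∎

## APPENDIX

Here we convert lower bounds on the moduli (4.1) into a Hardy inequality for sequences with values in the subspaces $N_j$. Let $\nu\ge1$, and let $\theta$ be the first positive zero of the derivative of $\sqrt t\,J_\nu(t)$. For $c>0$ and a function $\chi$ on $[0,1]$, put

$$\mathcal B(\chi)=\int_0^1\frac{\chi^2}{t}\,dt,\qquad \mathcal I(\chi)=\int_0^1t\big[c^2\chi^2-(\chi')^2\big]dt-\frac{\chi(1)^2}{2}.$$

**LEMMA A.1.** If $c>\theta$, there is a smooth $\chi$ on $[0,1]$, vanishing near $0$, such that $\mathcal I(\chi)>\nu^2\mathcal B(\chi)>0$.

PROOF. The function $\chi_0(t)=J_\nu(\theta t)$ satisfies

$$(t\chi_0')'+\Big(\theta^2t-\frac{\nu^2}{t}\Big)\chi_0=0,\qquad\chi_0'(1)=-\tfrac12\chi_0(1).$$

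Multiplying the equation by $\chi_0$ and integrating, we obtain

$$\mathcal I(\chi_0)=\nu^2\mathcal B(\chi_0)+(c^2-\theta^2)\int_0^1t\chi_0^2\,dt>\nu^2\mathcal B(\chi_0).$$

Let $\zeta$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\chi(t)=\zeta(t/\epsilon)\chi_0(t)$. Since $\chi_0=O(t)$ and $\chi_0'=O(1)$ near zero, $\mathcal I(\chi)\to\mathcal I(\chi_0)$ and $\mathcal B(\chi)\to\mathcal B(\chi_0)$ as $\epsilon\to0$. Take $\epsilon$ small. ∎

**THEOREM A.2.** Suppose that $\liminf_k k\alpha_k>\theta$. There exist $\Lambda>\nu^2$, an integer $j_1$ and a constant $C$ such that

$$\|Dz\|^2\ge\Lambda\|z/j\|^2-C\sum_{j\le j_1}|z_j|^2$$

for every finitely supported $z$ with $z_0=0$ and $z_j\in N_j$.

PROOF. Choose $c>\theta$ and $k_0$ such that $\alpha_k\ge c/k$ for $k\ge k_0$. Let $\chi$ be as in Lemma A.1, vanishing on $[0,\epsilon]$.

For $k\ge k_0$, put $\varphi_j=\chi(j/k)$ and apply (4.1) to the sequence $(\varphi_jz_j)_{j\le k}$. For scalars $\varphi,\psi$ and vectors $a,b$,

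$$|\varphi a-\psi b|^2=\varphi\psi|a-b|^2+(\varphi-\psi)\big(\varphi|a|^2-\psi|b|^2\big).$$

Using this identity and summing by parts, we find

$$\sum_{j\le k}\varphi_j\varphi_{j-1}|(Dz)_j|^2\ge\frac{c^2}{k^2}\sum_{j\le k}\varphi_j^2|z_j|^2+\sum_{j<k}\varphi_j(\varphi_{j+1}-2\varphi_j+\varphi_{j-1})|z_j|^2-\varphi_k(\varphi_k-\varphi_{k-1})|z_k|^2 .$$

Divide by $k$ and sum over $k\ge k_0$. A given $j$ contributes only when $j\le k\le j/\epsilon$, so all the sums are finite. The result has the form

$$\sum_j\mathcal B_j\,|(Dz)_j|^2\ge\sum_j\mathcal I_j\,\frac{|z_j|^2}{j^2}, \tag{A.1}$$

with coefficients independent of $z$. For $j\ge k_0$ they are

$$\mathcal B_j=\sum_{k\ge j}\frac1k\,\chi\Big(\frac jk\Big)\chi\Big(\frac{j-1}k\Big)$$

and

$$\begin{aligned}\mathcal I_j={}&j^2\sum_{k\ge j}\frac{c^2}{k^3}\chi\Big(\frac jk\Big)^2+j^2\sum_{k>j}\frac1k\chi\Big(\frac jk\Big)\Big[\chi\Big(\frac{j+1}k\Big)-2\chi\Big(\frac jk\Big)+\chi\Big(\frac{j-1}k\Big)\Big]\\&-j\,\chi(1)\Big[\chi(1)-\chi\Big(1-\frac1j\Big)\Big].\end{aligned}$$

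As $j\to\infty$, the second difference equals $k^{-2}(\chi''(j/k)+o(1))$, uniformly in $k>j$. The sums are then Riemann sums in the variable $k/j\in[1,1/\epsilon]$. Substituting $t=j/k$ in the limiting integrals gives $\mathcal B_j\to\mathcal B(\chi)$ and

$$\mathcal I_j\to\int_0^1t\big(c^2\chi^2+\chi\chi''\big)dt-\chi(1)\chi'(1)=\mathcal I(\chi),$$

where the last equality is an integration by parts.

Choose $\mathcal B'>\mathcal B(\chi)$ and $\mathcal I'<\mathcal I(\chi)$ such that $\Lambda=\mathcal I'/\mathcal B'>\nu^2$. Choose $j_1$ such that $\mathcal B_j\le\mathcal B'$ and $\mathcal I_j\ge\mathcal I'$ for $j>j_1$. In (A.1), replace every $\mathcal B_j$ by $\mathcal B'$ and every $\mathcal I_j$ by $\mathcal I'$. This preserves the inequality up to an error of at most a constant times $\sum_{j\le j_1}|z_j|^2$. Dividing by $\mathcal B'$ completes the proof. ∎
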